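# Instrumental Regression for Sparse Networks of Hidden Subsystems

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral methods learn latent dynamical systems without local optima, but their cost grows with the number of latent states. For a system with many interacting parts, that number is exponential. We study $n$ finite-state subsystems, each with at most $d$ parents and each seen only through its own unknown noisy sensor. We assume that the sensors are well conditioned and that local transition probabilities are bounded below. For fixed $d$, alphabet sizes and bounds, we recover the interaction graph in polynomial time from one trajectory of length $O(\epsilon^{-2}\log n)$. With high probability, no false edge is returned and no edge of strength at least $\epsilon$ is missed. Suppose also that the transition matrix of each single subsystem stays well conditioned however the others behave. Then we recover all sensors and transition tables to accuracy $\epsilon$, up to relabeling of states, in polynomial time and from the same order of data. Neither result needs mixing, stationarity, generic parameters, bounded out-degree, or a joint transition matrix of full rank.

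## 1 Introduction

Expectation maximization applies to almost any latent dynamical system, but it has no global guarantee. Spectral algorithms [1] have guarantees, but they treat the latent state as one unstructured variable. Hefny, Downey and Gordon [2] rewrote these algorithms as instrumental-variable regressions, so that prior knowledge such as sparsity could be used. Their experiments concerned a two-state model of a student's skill and a system made of independent subsystems.

Their analysis leaves open the case where such knowledge matters most. When $n$ subsystems with $m$ states each interact, there are $m^n$ latent states, and the predictive state generally has exponential dimension. Regressing each sensor on the others is no remedy, because measurement noise creates spurious edges. It is also unclear whether the noise can be separated from the dynamics, since the joint transition matrix may be singular.

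We show that sparsity removes the exponential cost. We assume that each subsystem has a bounded number of parents, transition probabilities bounded below, and its own well-conditioned sensor. The graph, the dynamics and the sensors are all unknown.

1. Under these assumptions alone, local linear instrumental regressions find every edge of strength at least $\epsilon$ and no false edge (Theorem 2).
2. Under one more condition, which concerns each subsystem separately, constrained regressions recover all transition tables and sensors (Theorem 4). The condition holds, for example, if each subsystem keeps its state with probability at least $0.51$.

With the bounds in the assumptions fixed, both procedures take polynomial time and use a single trajectory of length $O(\epsilon^{-2}\log n)$.

Section 2 describes the method, and Section 3 compares it with earlier work. Section 4 states the guarantees, and Section 5 gives examples. The proofs are in the appendix.

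## 2 A framework for hidden networks

A *hidden network* has latent state $s_t\in[m]^n$, with $m\ge2$, and observation $o_t\in[r]^n$. Given the past, the coordinates $s_{t+1,i}$ are independent with laws $T_i(\cdot\mid s_t)$. Given all states, the readings $o_{t,i}$ are independent with laws $O_i(\cdot\mid s_{t,i})$. We regard the sensor $O_i$ as an $r\times m$ column-stochastic matrix. The initial state $s_0$ is arbitrary, and the learner sees $o_1,\dots,o_{N+2}$.

The *strength* of the edge from $k$ to $i$ is
$$I(k\to i)=\max\,|T_i(b\mid x)-T_i(b\mid x')|,$$
where the maximum is over $b\in[m]$ and configurations $x,x'$ that differ only at $k$. The parents of $i$ are $\mathrm{pa}(i)=\{k:I(k\to i)>0\}$, which may include $i$. For a set $S$ we write $\mathrm{pa}(S)=\bigcup_{i\in S}\mathrm{pa}(i)$, $O_S=\bigotimes_{i\in S}O_i$ and $T_S(\cdot\mid x)=\bigotimes_{i\in S}T_i(\cdot\mid x)$.

The method of [2] chooses future features $\psi$, extended future features $\xi$ and instruments $h$, and estimates a matrix $W$ from the condition
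$$\mathbb E[h\,(\xi-W\psi)]=0. \tag{1}$$
We solve many small instances of (1), each involving a few subsystems. Our instruments are indicators, so the first regression stage amounts to counting. Two changes to the method are needed.

The first concerns the instruments. To test whether a set $U$ contains the parents of $i$, we use both past readings and *current* readings from outside $U$. If $U$ contains all the parents, these are valid instruments. If it omits a parent $k$, the fresh randomness in $k$ affects the next state of $i$ but not the current state of $U$. No matrix $W$ can account for this effect.

The second concerns $W$. Spectral methods leave it unconstrained and assume that the instruments have full rank. We instead require $W$ to have the form that the model dictates. Wrong sensors can then satisfy (1) only if the transition kernel has a symmetry that acts separately on each subsystem. We show that no such symmetry exists under the condition of Theorem 4.

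Label the times in a window of three consecutive observations by $1,2,3$, and let $\hat{\mathbb E}$ average over the $N$ windows. The *residual* of $W$ is $\max_h\|\hat{\mathbb E}[h(\xi-W\psi)]\|_\infty$. Table 1 defines our two regressions. There $e(\cdot)$ is an indicator vector, $+$ denotes the pseudoinverse, and $\odot$ is the column-wise Kronecker product.

| Regression | $\psi$ | $\xi$ | Instruments $h$ | Form of $W$ |
|---|---|---|---|---|
| Graph, for $i$ and $U$ | $e(o_{2,U})$ | $\psi\otimes e(o_{3,i})$ | Indicators of values of $(o_{1,Z},o_{2,V})$, for all $Z,V$ of size at most $d$ with $V\cap U=\emptyset$ | Entries at most $(m/\gamma)^d$ in magnitude |
| Sensor, for $S$, with $U=\mathrm{pa}(S)$ | $e(o_{2,U})$ | $\psi\otimes e(o_{3,S})$ | Indicators of values of $o_{1,\mathrm{pa}(U)}$ | $(\tilde O_U\odot B)\tilde O_U^+$, with $B$ column-stochastic |

*Table 1: The two local regressions. The $\tilde O_k$ are candidate sensors, and $d,\gamma$ are the bounds in Definition 1.*

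The algorithm has an accuracy parameter $\eta$ and proceeds as follows.

- **Graph Regression:** A set $U$ of size at most $d$ *passes* for $i$ if some allowed $W$ has residual at most $\tau=2(mr/\gamma)^d\eta$. This is a linear program. Let $\widehat{\mathrm{pa}}(i)$ be the intersection of the passing sets. All later steps use this estimated graph.
- **Sensor Regression:** A *candidate* is an $r\times m$ column-stochastic matrix whose entries are multiples of $1/\lceil1/\eta\rceil$ and whose least singular value is at least $\gamma/2$. An assignment of candidates to $\mathrm{pa}(S)$ *fits* $S$ if some $B$ gives residual at most $C_0\eta$. This is a linear program in $B$. The constant $C_0$ is fixed in Appendix A.4.
- **Screening:** Let $\mathcal L_k$ list the candidates for $k$ that occur in some assignment fitting $\{k\}$.
- **Pruning:** Order the subsystems so that each has at most $d$ children among itself and the later ones. Visit each $j$ in this order, and let $S_j$ consist of those children together with the parents of $j$. Keep a candidate in $\mathcal L_j$ only if it occurs in an assignment, drawn from the current lists, that fits $S_j$.
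- **Transition Estimation:** Pick any $\hat O_i\in\mathcal L_i$ for each $i$. Apply $\hat O_{\mathrm{pa}(i)}^+\otimes\hat O_i^+$ to the empirical table of $(o_{2,\mathrm{pa}(i)},o_{3,i})$. Set negative entries to zero and normalize to obtain $\hat T_i$.

The pruning order exists when in-degrees are at most $d$. Every induced subgraph then has a vertex with at most $d$ children in that subgraph, and we remove such vertices one at a time.

## 3 Related Work

Hidden networks are also known as coupled hidden Markov models [3], or as dynamic Bayesian networks with hidden variables. Their structure is usually learned by variants of EM [4]. The spectral guarantees of [1, 2] apply to the flattened system with its $m^n$ states. Standard identifiability arguments for hidden Markov models use the ranks or Kruskal ranks of the flattened matrices [5].

The closest spectral result is due to Zhang, Song, Chen and Chaudhuri [6]. They also give each hidden chain its own sensor, and they exploit the Kronecker form of $O_S$. Their chains are coupled within each time step along a known tree. They assume a joint rank condition along every path from the root, and their cost is exponential in the depth. Our graph is unknown and may have cycles and hubs, and we need no joint rank condition on the dynamics.

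Graphical models can be learned from trajectories without mixing when the state is observed [7, 8, 9]. With noisy observations, there are efficient algorithms for static models with known noise rates [10, 11] and for tree-structured Ising models with unknown rates [12]. Identifiability under measurement error has been studied for linear models [13], and corrupted time series are known to produce spurious edges [14]. We know of no published polynomial-time guarantee for recovering an arbitrary sparse dynamic graph through unknown sensors.

Several of our ingredients are standard. The graph regression is an overidentification test [15]. Miao, Geng and Tchetgen Tchetgen [16] use a test of this kind for a causal null hypothesis with proxies for a confounder. Inverting a sensor matrix [17] and weighting by inverse probabilities are also classical. What we add for the graph is a proof that a bounded-size instrument exposes *every* omitted parent. For the parameters, we replace the usual joint rank condition by an argument about symmetries.

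## 4 Theoretical Analysis

We first state the assumptions shared by both theorems. The learner knows $m$, $r$ and the bounds in the assumptions.

**Definition 1 (Regular Network).** A hidden network is $(d,\alpha,\gamma)$-*regular*, for $d\ge1$ and $\alpha,\gamma>0$, if for every $i$:

- $|\mathrm{pa}(i)|\le d$;
- $T_i(b\mid x)\ge\alpha$ for all $b$ and $x$;
- $\|O_iw\|_2\ge\gamma\|w\|_2$ for all $w\in\mathbb R^m$.

**Theorem 2.** *Consider a $(d,\alpha,\gamma)$-regular network with any initial state. Let $\epsilon,\delta\in(0,1)$ and $\kappa=mr/(\alpha\gamma)$, and suppose that*
$$N\ge 90\,d\,\kappa^{12d}\,\epsilon^{-2}\log(6nr/\delta).$$
*Graph regression with $\eta=\epsilon\kappa^{-6d}$ runs in time $(nr)^{O(d)}\mathrm{poly}(N)$. With probability at least $1-\delta$, for all $i$,*
$$\{k:I(k\to i)\ge\epsilon\}\ \subseteq\ \widehat{\mathrm{pa}}(i)\ \subseteq\ \mathrm{pa}(i).$$

The order $\epsilon^{-2}\log n$ is necessary even with perfect sensors. Let $n-1$ subsystems be fresh fair bits, and let the last copy an unknown one of them with probability $(1+\epsilon)/2$, where $\epsilon\le1/2$. Each step carries at most $\epsilon^2$ nats about the parent, so Fano's inequality gives the claim. Replacing the copied bit by a parity of $d$ bits gives sparse parity with noise, for which the known algorithms take time $n^{\Omega(d)}$ [18].

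The sensors cannot be recovered without a further assumption. If a subsystem is a fresh fair bit that influences nothing, the data reveal only the average of the two columns of its sensor. We therefore ask that each subsystem remember its own state.

**Definition 3 (Memory).** A network has *memory* $\rho>0$ if the following holds for every $i$. Let $\nu_1,\dots,\nu_m$ be any distributions on configurations, with $\nu_a$ supported on $\{x:x_i=a\}$. Then the $m\times m$ matrix $M$ with columns $\mathbb E_{x\sim\nu_a}T_i(\cdot\mid x)$ satisfies $\|Mw\|_1\ge\rho\|w\|_1$ for all $w\in\mathbb R^m$.

For an isolated subsystem, this is the usual full-rank condition on its transition matrix. For coupled subsystems, it follows by diagonal dominance whenever $T_i(x_i\mid x)\ge(1+\rho)/2$ for all $i$ and $x$. The fair bit shows that a staying probability of $1/2$ is not enough.

**Theorem 4.** *For all $m,r,d,\alpha,\gamma,\rho$ there are constants $C,c>0$ with the following property. Consider a $(d,\alpha,\gamma)$-regular network with memory $\rho$, any number $n$ of subsystems, and any initial state. Let $\epsilon,\delta\in(0,1)$ and*
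$$N\ge C\,\epsilon^{-2}\log(2n/\delta).$$
*Run the algorithm with $\eta=c\epsilon$. With probability at least $1-\delta$, after the states of each subsystem are relabeled,*
$$|\hat O_i(y\mid a)-O_i(y\mid a)|\le\epsilon,\qquad|\hat T_i(b\mid x)-T_i(b\mid x)|\le\epsilon$$
*for all $i,y,a,b,x$. The running time is $\big((nr)^{O(d)}+n\,(C/\epsilon)^{O(mrd^2)}\big)\,\mathrm{poly}(N)$.*

The output is itself a hidden network. Start it and the true network from the same law. By coupling, their laws over $H$ steps differ by at most $nH(m+r)\epsilon/2$ in total variation. So this distance can also be made small with polynomial time and data.

The constant $C$ that our proof gives is very large, and the sensor step uses exhaustive local search. Theorem 4 establishes the dependence on $n$ and $\epsilon$, and we do not claim that the procedure is practical.

The following lemma takes the place of joint rank. The transition matrix may have a large null space, but that null space contains no nonzero real product vector.

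**Lemma 5.** *Suppose the network has memory $\rho$. Fix a set $S$, values for the coordinates of $x$ outside $S$, and vectors $w_i\in\mathbb R^m$ for $i\in S$. Then*
$$\Big\|\sum_{x_S}\ \prod_{i\in S}w_i(x_i)\ T_S(\cdot\mid x)\Big\|_1\ \ge\ \rho^{|S|}\prod_{i\in S}\|w_i\|_1 .$$

This identifies the sensor of a subsystem once the sensors of all but a few of its children are known. Used repeatedly, it would multiply the error at every step of the pruning order. We prevent this by showing that a fitting sensor that is roughly correct must be correct to within $O(\eta)$, whichever screened candidates are assigned to its neighbors.

## 5 Examples and Results

The examples in this section are analytic. We report no numerical experiments.

### 5.1 Knowledge Tracing with Interacting Skills

The knowledge tracing model used in [2] has one binary skill, observed with unknown guess and slip probabilities. Consider $n$ skills, each tested at every step. Let the learning and forgetting probabilities of each skill depend on at most $d-1$ unknown other skills.

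Suppose these probabilities are at least $\alpha$. Suppose also that, for each skill, the largest learning probability and the largest forgetting probability sum to at most $1-g$, and that guess and slip do as well. The relevant $2\times2$ determinants are then at least $g$. For $g>0$, Theorem 4 applies with $\rho=\gamma=g/2$. So the dependencies among skills and all the rates can be learned from $O(\epsilon^{-2}\log n)$ steps, even if one basic skill affects all the others.

### 5.2 A Network with Singular Dynamics

Take two subsystems with states $\pm1$. Let $f_i(x)$ be the mean of the next state of subsystem $i$, given by the following table.

| $x$ | $(+,+)$ | $(+,-)$ | $(-,+)$ | $(-,-)$ |
|---|---|---|---|---|
| $f_1$ | $1/2$ | $1/8$ | $-1/2$ | $-1/8$ |
| $f_2$ | $1/12$ | $-1/12$ | $3/4$ | $-3/4$ |

Here $\alpha=1/8$ and $\rho=1/12$. In every column, $16f_1f_2+4f_2-4f_1+1=0$. Hence the nonzero function $16x_1x_2+4x_2-4x_1+1$ of the state is orthogonal to every feature of the history. With $n/2$ copies of this pair, the $2^n\times2^n$ transition matrix has rank at most $3^{n/2}$. The full-rank hypothesis fails both globally and on each pair, whatever history features are chosen. Theorem 4 still applies.

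### 5.3 Learning Without Filtering

The error bound of [2] is stated in terms of the accuracy of first-stage predictions. Our algorithm never predicts from a full observation vector. In the worst case, that task is intractable even for known parameters.

**Proposition 6.** *Consider $(3,\frac1{12},\frac12)$-regular networks with memory $\frac12$, $m=2$, $r=3$ and uniform $s_0$. Unless $\mathrm{NP}=\mathrm{RP}$, no randomized algorithm running in time $\mathrm{poly}(n,1/\epsilon)$ approximates $P(o_{2,i}=y\mid o_1)$ to within $\epsilon$ for every given network, $i$, $y$ and $o_1$ of positive probability.*

This follows from known hardness results for the Ising model. It concerns worst-case observations and says nothing about typical ones.

## 6 Conclusion

We have shown that instrumental regression can learn sparse systems with exponentially many latent states, provided that transition probabilities are bounded below and each subsystem has a well-conditioned sensor. Using current readings as instruments reveals the graph. If each subsystem also has memory, constraining the second-stage matrix reveals the parameters, even when history instruments lack full rank.

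Our results do not cover subsystems without a sensor, or sensors that mix several subsystems. It also remains open whether memory allows the $n^{O(d)}$ graph search to be replaced by one whose exponent does not depend on $d$.

## A Proofs

### A.1 Empirical Frequencies and Decoding

Let $P_\mu$ be the law of the network over times $0,\dots,3$ when $s_0\sim\mu$. A *pattern* of size $\ell$ is an event that fixes the values of at most $\ell$ readings $o_{t,i}$ with $t\in\{1,2,3\}$.

**Lemma A.1.** *Suppose $N\ge18\eta^{-2}\big(\ell\log(4nr)+\log(6/\delta)\big)$. With probability at least $1-\delta$, there is a distribution $\mu$ such that every pattern of size $\ell$ has empirical frequency within $\eta$ of its probability under $P_\mu$.*

*Proof.* Let $\mu$ be the empirical distribution of $s_0,\dots,s_{N-1}$. Fix a pattern. Let $D_t$ be its indicator on $(o_t,o_{t+1},o_{t+2})$ minus its conditional probability given $s_{t-1}$. The deviation to be bounded is $\frac1N\sum_{t=1}^ND_t$.

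We have $|D_t|\le1$, and the $D_t$ form a martingale difference sequence along each residue class modulo 3. By Azuma's inequality, the sum over one class exceeds $N\eta/3$ in magnitude with probability at most $2e^{-N\eta^2/18}$. Take a union bound over the three classes and at most $(4nr)^\ell$ patterns. ∎

The remaining arguments for both theorems are deterministic and hold for every $\mu$, which is why mixing is not needed. Expectations refer to $P_\mu$. Under this law, any $\ell$ coordinates of $s_1$, or of $s_2$, take any given values with probability at least $\alpha^\ell$.

Let $f$ be a function of $\ell$ distinct hidden variables, belonging to subsystems $i_1,\dots,i_\ell$. Its *decoding* is the following function of the corresponding readings:
$$f^\flat(y_1,\dots,y_\ell)=\sum_{x}f(x)\prod_{a=1}^{\ell}O_{i_a}^+(x_a,y_a).$$
Since $O_i^+O_i=I$, the conditional mean of $f^\flat$, given all states and all other readings, is $f$. The entries of $O_i^+$ are at most $1/\gamma$ in magnitude, so $|f^\flat|\le\gamma^{-\ell}\sum_x|f(x)|$.

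### A.2 Proof of Theorem 2

The bound on $N$ lets us apply Lemma A.1 with $\ell=3d+1$. For any allowed $W$ and any instrument $h$, the empirical and population means of $h(\xi-W\psi)$ then differ in each coordinate by at most
$$\big(1+r^d(m/\gamma)^d\big)\eta\le\tau .$$

*The true parent set passes.* Let $U=\mathrm{pa}(i)$. Let $K$ have columns $\mathbb E[\xi\mid s_{2,U}=x]$, and put $W=KO_U^+$. Its entries are at most $(m/\gamma)^d$ in magnitude. Condition on $s_2$, on $o_1$, and on the readings at time 2 outside $U$. The conditional mean of $\xi-W\psi$ is $(K-KO_U^+O_U)\,e(s_{2,U})=0$. So $U$ passes, and $\widehat{\mathrm{pa}}(i)\subseteq\mathrm{pa}(i)$.

*Every passing set contains the strong parents.* Let $U$ pass with matrix $W$, so that its population residual is at most $2\tau$. Put $V=\mathrm{pa}(i)\setminus U$, and suppose $k\in V$. Choose $b,x,x'$ attaining $I(k\to i)$. Define
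$$f=\frac{\mathbf 1\{s_{2,k}=x_k\}-\mathbf 1\{s_{2,k}=x'_k\}}{T_k(s_{2,k}\mid s_1)}\ \mathbf 1\{s_{2,V\setminus k}=x_{V\setminus k}\},\qquad g=\mathbf 1\{s_{2,U}=x_U,\ s_{3,i}=b\}.$$

Given $s_1$, the fraction has mean zero and is independent of all other subsystems at time 2. Therefore
$$\mathbb E[f^\flat\psi]=\mathbb E[f\psi]=0.$$
The decodings $f^\flat$ and $g^\flat$ use disjoint readings, and $\mathrm{pa}(i)\subseteq U\cup V$. The same conditioning gives
$$\big|\mathbb E[f^\flat g^\flat]\big|=\big|\mathbb E[fg]\big|=P_\mu\big(s_{2,(U\cup V)\setminus k}=x_{(U\cup V)\setminus k}\big)\,I(k\to i)\ \ge\ \alpha^{2d}I(k\to i).$$

The function $f^\flat$ depends only on $(o_{1,\mathrm{pa}(k)},o_{2,V})$. It is thus a linear combination of instruments, with coefficients of total magnitude at most $\alpha^{-1}(mr/\gamma)^{2d}$. Also $g^\flat=\langle\theta,\xi\rangle$ for a vector with $\|\theta\|_1\le(r/\gamma)^{d+1}$. Hence
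$$\big|\mathbb E[f^\flat g^\flat]\big|=\big|\langle\theta,\mathbb E[f^\flat(\xi-W\psi)]\rangle\big|\le2\tau\,\alpha^{-1}(mr/\gamma)^{3d+1}.$$
Since $\kappa>4$, the last two displays give
$$I(k\to i)\le4\kappa^{4d+1}\eta<\kappa^{6d}\eta=\epsilon.$$
So every parent of strength at least $\epsilon$ lies in every passing set.

There are at most $n(n+1)^d$ linear programs, each with $(nr)^{O(d)}$ variables and constraints. This gives the running time. ∎

### A.3 Two Consequences of Memory

We write $x^{k\to a}$ for $x$ with coordinate $k$ set to $a$. Memory implies that $\|T_i(\cdot\mid x^{i\to1})-T_i(\cdot\mid x^{i\to2})\|_1\ge2\rho$. Hence $I(i\to i)\ge2\rho/m$, and $S\subseteq\mathrm{pa}(S)$ for every $S$.

*Proof of Lemma 5.* Fix $i\in S$, and choose signs $\sigma_i(a)\in\{\pm1\}$ with $w_i(a)=\sigma_i(a)|w_i(a)|$. Every convex combination of the vectors $\sigma_i(x_i)T_i(\cdot\mid x)$ has the form $Mw$, with $M$ as in Definition 3 and $\|w\|_1=1$. So it has $\ell_1$ norm at least $\rho$. By the minimax theorem, there is a vector $\phi_i$ with $\|\phi_i\|_\infty\le1$ and
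$$\sigma_i(x_i)\,\langle\phi_i,T_i(\cdot\mid x)\rangle\ge\rho\qquad\text{for all }x.$$
The inner product of the vector in the lemma with $\bigotimes_{i\in S}\phi_i$ is
$$\sum_{x_S}\prod_{i\in S}w_i(x_i)\langle\phi_i,T_i(\cdot\mid x)\rangle\ \ge\ \rho^{|S|}\sum_{x_S}\prod_{i\in S}|w_i(x_i)|.$$
Since $\|\bigotimes_i\phi_i\|_\infty\le1$, the lemma follows. ∎

From now on, $C$, $c$ and the constants in $O(\cdot)$ are positive and depend only on $m,r,d,\alpha,\gamma,\rho$. "Bounded" has the same meaning. All sets $S$ have at most $2d$ elements, so all matrices have bounded size. We use the spectral norm. For a given $S$, let $U=\mathrm{pa}(S)$, and let $\mathbf T$ be the matrix with rows $T_S(\cdot\mid x)$, indexed by $x\in[m]^U$.

**Lemma A.2.** *Let $S\supseteq\mathrm{pa}(j)$. For $k\in U$, let $L_k$ be an $m\times m$ matrix with zero row sums. Let $L=\sum_{k\in U}L_k$, where $L_k$ acts on coordinate $k$. Then $\|L_j\|\le C\|L\mathbf T\|$.*

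*Proof.* Fix $x$ and $b\ne x_j$. Choose $\phi_j$ so that
$$\langle\phi_j,T_j(\cdot\mid x^{j\to a})\rangle=\mathbf 1\{a=b\}\qquad\text{for all }a.$$
For $k\in\mathrm{pa}(j)\setminus j$, choose $\phi_k$ so that
$$\langle\phi_k,T_k(\cdot\mid x^{j\to b})\rangle=1,\qquad\langle\phi_k,T_k(\cdot\mid x^{k\to a})\rangle=0\quad\text{for }a\ne x_k.$$
Each of these vectors is a row of the inverse of a matrix from Definition 3. So it exists, and its entries are at most $1/\rho$ in magnitude.

Define $F(z)=\prod_{k\in\mathrm{pa}(j)}\langle\phi_k,T_k(\cdot\mid z)\rangle$. Then $F=\mathbf T\phi$ for a bounded vector $\phi$, and $F(x^{j\to b})=1$.

The function $F$ vanishes at $x$ and at every other configuration that differs from $x$ in one coordinate. If the changed coordinate $k$ lies in $\mathrm{pa}(j)\setminus j$, factor $k$ is zero. In the other cases, factor $j$ is zero. Therefore
$$(LF)(x)=\sum_{k\in U}\sum_aL_k(x_k,a)F(x^{k\to a})=L_j(x_j,b).$$
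This bounds every off-diagonal entry of $L_j$. The zero row sums then bound the diagonal. ∎

### A.4 Proof of Theorem 4

Apply Lemma A.1 with $\ell=6d^3$, which covers every pattern that the algorithm uses. We take $\eta$ to be smaller than a suitable constant.

**Reduction to a known graph.** By Appendix A.2, the estimated graph has no false edges, and every missed edge has strength $O(\eta)$. In particular, $i\in\widehat{\mathrm{pa}}(i)$.

Modify each $T_i$ by fixing its missed parents at state 1. This changes its entries by $O(\eta)$. Every new distribution $T_i(\cdot\mid x)$ is an old one with the same value of $x_i$, so regularity and memory are preserved. A pattern of size $\ell$ involves at most $\ell(1+d+d^2)$ local transitions after time 0. By coupling these, its probability changes by $O(\eta)$.

It therefore suffices to learn the modified network, whose pattern probabilities match the empirical frequencies to within $O(\eta)$. From here on, $T_i$ denotes the modified table and $\mathrm{pa}$ denotes the estimated graph. Our arguments use only that $\mathrm{pa}(i)$ has size at most $d$, contains $i$, and contains every coordinate on which $T_i$ depends.

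**The lists are never empty.** With the true sensors and $B=O_ST_S$, the sensor regression has population residual zero, by the calculation in Appendix A.2. For each $k$, fix a candidate within $\eta$ of $O_k$ in every entry. The pseudoinverse is Lipschitz on bounded matrices with least singular value at least $\gamma/2$. So these fixed candidates have empirical residual at most $C_0\eta$ for every $S$, for some constant $C_0$. This is the constant used by the algorithm. The fixed candidates survive both screening and pruning.

It remains to show that every survivor is accurate. For a candidate $\tilde O_k$ and a configuration $z$, define
$$G_k=\tilde O_k^+O_k,\qquad R_k^z=G_k\,\mathrm{diag}\big(T_k(\cdot\mid z)\big),\qquad v_k^z=R_k^z\mathbf 1 .$$

**Lemma A.3 (Consequences of a fit).** *Suppose an assignment fits $S$. Then, for $k\in U$, both $G_k$ and $G_k^{-1}$ are bounded and*
$$O_k=\tilde O_kG_k+O(\eta). \tag{A.1}$$
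*Moreover, there is a bounded matrix $\mathbf B$ such that, for every $z$,*
$$\Big(\bigotimes_{k\in U}R_k^z\Big)\mathbf T=\Big(\bigotimes_{k\in U}\mathrm{diag}(v_k^z)\Big)\mathbf B+O(\eta). \tag{A.2}$$

*Proof.* The matrix $W$ is bounded, so its population residual is $O(\eta)$. Combine the instruments into the decoding of $\mathbf 1\{s_{1,\mathrm{pa}(U)}=z_{\mathrm{pa}(U)}\}$. This event has probability at least $\alpha^{2d^3}$, and the law of $(\psi,\xi)$ given $s_1$ depends only on $s_{1,\mathrm{pa}(U)}$. Hence $\mathbb E[\xi-W\psi\mid s_1=z]=O(\eta)$. Explicitly,
$$(O_U\odot O_ST_S)\,T_U(\cdot\mid z)=(\tilde O_U\odot B)\bigotimes_{k\in U}v_k^z+O(\eta). \tag{A.3}$$
Applying $\tilde O_U^+\otimes O_S^+$ gives (A.2) with $\mathbf B=(O_S^+B)^\top$.

Now sum (A.3) over all readings except $o_{2,k}$. This shows that $O_kT_k(\cdot\mid z)$ is within $O(\eta)$ of the range of $\tilde O_k$. As $z_k$ varies, the vectors $T_k(\cdot\mid z)$ form a matrix with bounded inverse, by memory. So $(I-\tilde O_k\tilde O_k^+)O_k=O(\eta)$, which is (A.1).

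The matrix $G_k$ is bounded by definition. By (A.1), its least singular value is at least $(\gamma-O(\eta))/\|\tilde O_k\|\ge c$. ∎

**Lemma A.4 (Screening).** *If $\tilde O_k$ survives screening, then $|v_k^z(u)|\ge c$ for all $z$ and $u$.*

*Proof.* Use (A.2) for an assignment that contains $\tilde O_k$ and fits $\{k\}$. Each $R_l^z$ has a bounded inverse. Multiply on the left by the product row vector with factor $e_u^\top$ at $k$ and factor $e_1^\top(R_l^z)^{-1}$ at each $l\ne k$.

The left side becomes $\sum_aR_k^z(u,a)\,T_k(\cdot\mid x^{k\to a})$, where $x=(1,\dots,1)$. By memory, its $\ell_1$ norm is at least $\rho\alpha\|G_k(u,\cdot)\|_1\ge c$. The right side is $O(|v_k^z(u)|+\eta)$. ∎

For a screened candidate and configurations $z,z'$, we can now define
$$A_k^z=\mathrm{diag}(v_k^z)^{-1}R_k^z,\qquad\Gamma_k=\Gamma_k(z,z')=(A_k^{z'})^{-1}A_k^z .$$
These matrices and their inverses are bounded, and their rows sum to one. If screened candidates fit $S$, then (A.2) gives $(\bigotimes_kA_k^z)\mathbf T=\mathbf B+O(\eta)$ for every $z$. Comparing $z$ with $z'$ yields
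$$\Big(\bigotimes_{k\in U}\Gamma_k\Big)\mathbf T=\mathbf T+O(\eta). \tag{A.4}$$
This is the approximate symmetry described in Section 2. We next relate it to the error $\mathrm{err}(\tilde O_k)=\min_\Pi\|\tilde O_k-O_k\Pi\|$, where $\Pi$ ranges over permutation matrices.

**Lemma A.5 (Error and symmetry).** *Let $\tilde O_k$ be a screened candidate.*

*(i) For all $z,z'$, we have $\|\Gamma_k-I\|\le C\,\mathrm{err}(\tilde O_k)$.*

*(ii) If $\|\Gamma_k-I\|\le\beta$ whenever $z,z'$ differ only at $k$, then $\mathrm{err}(\tilde O_k)\le C(\beta+\eta)$.*

*Proof.* (i) Write $E=\mathrm{err}(\tilde O_k)$, attained at $\Pi$. Then $G_k=\Pi^{-1}+O(E)$. By Lemma A.4, the entries of $A_k^z$ outside the support of $\Pi^{-1}$ are $O(E)$. Its rows sum to one, so $A_k^z=\Pi^{-1}+O(E)$ for every $z$. Now use $\Gamma_k-I=(A_k^{z'})^{-1}(A_k^z-A_k^{z'})$.

(ii) Fix $z$, and write $z^a=z^{k\to a}$ and $M(b,a)=T_k(b\mid z^a)$. The hypothesis gives $A_k^{z^a}=A_k^{z^1}+O(\beta)$. Thus, for each $u$,
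$$G_k(u,b)\,M(b,a)=A_k^{z^1}(u,b)\,v_k^{z^a}(u)+O(\beta).$$
So $\mathrm{diag}(G_k(u,\cdot))\,M$ is within $O(\beta)$ of a matrix of rank at most one. Since $M^{-1}$ is bounded, the same holds for $\mathrm{diag}(G_k(u,\cdot))$. Hence all entries in row $u$ of $G_k$, apart from one of largest magnitude, are $O(\beta)$.

We may assume that $\beta$ is small, as the claim is otherwise trivial. The exceptional entries then lie in distinct columns. If they did not, some column of $G_k$ would be $O(\beta)$, contradicting the bound on $G_k^{-1}$. By (A.1), the columns of $G_k$ sum to $1+O(\eta)$. So $G_k$ is within $O(\beta+\eta)$ of a permutation matrix, and (A.1) gives the claim. ∎

In the next two lemmas, fix $j$, an assignment of screened candidates that fits $S=S_j$, and configurations $z,z'$ that differ only at $j$.

**Lemma A.6 (Coarse bound).** *If the candidates assigned to subsystems earlier than $j$ have error at most $E$, then $\|\Gamma_j-I\|\le C_1(E+\eta)$ for a constant $C_1$.*

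*Proof.* Let $k\in U\setminus S$. If $k$ is not a child of $j$, then $A_k^z=A_k^{z'}$, so $\Gamma_k=I$. If $k$ is a child of $j$, it is earlier than $j$, so $\Gamma_k=I+O(E)$ by Lemma A.5(i). Thus (A.4) remains true, with error $O(E+\eta)$, when all factors outside $S$ are replaced by $I$.

Each $\Gamma_k$ has eigenvalue 1, because its rows sum to one. For $k\in S\setminus j$, choose a real row vector $w_k$ with $w_k\Gamma_k=w_k$ and $\|w_k\|_1=1$. Multiply the modified equation on the left by the product row vector with factor $e_b^\top$ at $j$, factors $w_k$ on $S\setminus j$, and factors $e_1^\top$ on $U\setminus S$.

The difference of the two main terms is the vector in Lemma 5, with $w_j=e_b^\top(\Gamma_j-I)$. Hence $\rho^{2d}\|e_b^\top(\Gamma_j-I)\|_1=O(E+\eta)$ for every $b$. ∎

**Lemma A.7 (Gap).** *There are constants $c_2,C_2$ such that $\|\Gamma_j-I\|\le c_2$ implies $\|\Gamma_j-I\|\le C_2\eta$. No accuracy is required of the other candidates.*

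*Proof.* We pass to a power of the symmetry whose logarithm is a sum over subsystems.

The matrices $\Gamma_k$, $k\in U$, have at most $2md^2$ eigenvalues in total, all nonzero. Put $Q=(16d^2)^{2md^2}$. By Dirichlet's simultaneous approximation theorem, there is an integer $1\le p\le Q$ such that every one of these eigenvalues $\lambda$ satisfies $|\arg\lambda^p|\le\pi/(8d^2)$.

Let $L_k$ be the principal logarithm of $\Gamma_k^p$. The matrices with bounded norm, bounded inverse and spectrum in this closed sector form a compact set, on which the logarithm is continuous. So $L_k$ is bounded. Also $L_k\mathbf 1=0$, because $\Gamma_k^p\mathbf 1=\mathbf 1$.

Put $\Gamma=\bigotimes_k\Gamma_k$ and $L=\sum_kL_k$, with $L_k$ acting on coordinate $k$. The summands commute, so $e^L=\Gamma^p$. Since $|U|\le2d^2$, the spectrum of $L$ lies in the strip $|\mathrm{Im}\,\zeta|\le\pi/4$.

The entire function $\varphi(\zeta)=(e^\zeta-1)/\zeta$ has no zero in this strip. By compactness again, $\varphi(L)^{-1}$ is bounded. Using (A.4),
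$$L\mathbf T=\varphi(L)^{-1}(I+\Gamma+\dots+\Gamma^{p-1})(\Gamma-I)\mathbf T=O(\eta).$$
Since $S_j\supseteq\mathrm{pa}(j)$, Lemma A.2 gives $L_j=O(\eta)$. Hence $\Gamma_j^p-I=O(\eta)$.

Take $c_2=1/(4Q)$. If $\|\Gamma_j-I\|\le c_2$, then $\|\Gamma_j^a-I\|\le e^{1/4}-1<1/2$ for $0\le a<p$. So $\sum_{a=0}^{p-1}\Gamma_j^a$ has an inverse of norm at most $2/p$. Therefore $\|\Gamma_j-I\|\le2\|\Gamma_j^p-I\|=O(\eta)$. ∎

**Induction along the pruning order.** Let $C_3\eta$ be the bound given by Lemma A.5(ii) with $\beta=C_2\eta$. Take $\eta$ so small that $C_1(C_3+1)\eta\le c_2$. We claim that every candidate that survives pruning has error at most $C_3\eta$.

Assume this for the subsystems earlier than $j$. A survivor for $j$ belongs to an assignment from the current lists that fits $S_j$. For any $z,z'$ that differ only at $j$, Lemma A.6 gives
$$\|\Gamma_j-I\|\le C_1(C_3+1)\eta\le c_2.$$
Lemma A.7 improves this to $C_2\eta$. Lemma A.5(ii) then bounds the error by $C_3\eta$, with the same constant as before. This proves the claim.

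**Transition tables and cost.** Relabel the states so that $\hat O_i=O_i+O(\eta)$ for all $i$. Then $\hat O_i^+O_i=I+O(\eta)$. The last step of the algorithm therefore recovers the joint law of $(s_{2,\mathrm{pa}(i)},s_{3,i})$ to within $O(\eta)$, and setting negative entries to zero does not increase any entry's error. Each parent configuration has probability at least $\alpha^d$, so $\hat T_i=T_i+O(\eta)$.

Taking $\eta=c\epsilon$ gives the stated accuracy, and Lemma A.1 gives the bound on $N$. Screening and pruning examine $2n$ sets. For each, they try at most $(2+1/\eta)^{2mrd^2}$ assignments, solving one linear program of bounded size per assignment. Together with Theorem 2, this gives the running time. ∎

### A.5 Proof of Proposition 6

We use the following result [19, 20]. Let $\Delta\ge3$ and $0<\beta<(\Delta-2)/\Delta$. Unless $\mathrm{NP}=\mathrm{RP}$, there is no fully polynomial randomized approximation scheme, on $\Delta$-regular graphs $(\mathcal V,\mathcal E)$, for
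$$Z_\beta=\sum_{x\in\{0,1\}^{\mathcal V}}\beta^{\,\#\{\{a,b\}\in\mathcal E\,:\,x_a=x_b\}}.$$
We take $\Delta=8$ and $\beta=5/7$.

Create one binary subsystem for each vertex and each edge. A vertex keeps its state with probability $3/4$. An edge $\{a,b\}$ keeps its state with probability $2/3$ and is otherwise redrawn. A redrawn edge equals 1 with probability $3/4$ if $a$ and $b$ differ, and with probability $1/4$ if they agree. Each sensor shows its state with probability $1/2$ and shows a blank otherwise. This network has the stated parameters.

Given the vertex states at time 0, the edge states at time 1 are independent. Each equals 1 with probability $7/12$ if its endpoints differ, and $5/12$ otherwise. So all edges equal 1 with probability $2^{-|\mathcal V|}(7/12)^{|\mathcal E|}Z_{5/7}$.

By the chain rule, this probability is a product over the edges $e=\{a,b\}$ of factors
$$P(s_{1,e}=1\mid o_1)=\tfrac5{12}+\tfrac16\pi_e,\qquad\pi_e=P(s_{0,a}\ne s_{0,b}\mid o_1),$$
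where $o_1$ shows 1 on the edges before $e$ and blanks elsewhere. For the same $o_1$,
$$P(o_{2,e}=1\mid o_1)=\tfrac13\big(\tfrac5{12}+\tfrac16\pi_e\big)+\tfrac16\big(\tfrac7{16}+\tfrac18\pi_e\big).$$
An estimate of this prediction to within $\epsilon/|\mathcal E|$ therefore gives the corresponding factor to relative error $O(\epsilon/|\mathcal E|)$. Amplifying the success probability by medians and multiplying the factors would give an approximation scheme for $Z_{5/7}$. ∎
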